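\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,booktabs}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Sharp Sample Complexity for Inverse Imaging\\ with Deep Untrained Network Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Untrained neural networks serve as image priors without any training data. Jagatap and Hegde showed that projected gradient descent recovers a $d$-pixel image in the range of a two-layer decoder from $O(k_1k_2\log d)$ Gaussian measurements, where $k_1,k_2$ are the channel counts. We study decoders of arbitrary depth. For a decoder with $L$ layers, at most $k$ channels, $P$ weights and bilinear upsampling, we prove that
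\[
n=O\big(P(L\log(kL)+\log d)\big)
\]
measurements give linear convergence to the exact image, globally for compressive sensing and locally for phase retrieval. The weights need not be bounded. Conversely, for decoders of equal widths with a random seed and $P\le d^{1-\gamma}$, every stable recovery scheme needs $\Omega_\gamma(P(L\log k+\log d))$ measurements. The bounds match whenever the depth is at most polynomial in the width. For images with pixel values in $[0,1]$, per-pixel error $\varepsilon$ is reached with $\log(1/\varepsilon)$ in place of $\log d$, which improves the earlier bound even for two layers.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The architecture of a convolutional network is by itself a useful model for natural images. Deep Image Prior \cite{DIP} and the Deep Decoder \cite{DD} use this fact by fitting the weights of a network to the measurements of a single image. The Deep Decoder has fewer weights than pixels, so one expects images in its range to be recoverable from few measurements.

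Jagatap and Hegde \cite{JH} gave algorithmic guarantees of this kind. Their method, Net-PGD, alternates a gradient step with a projection to the range of the network. It converges linearly under a restricted eigenvalue condition, which they established for Gaussian matrices and \emph{two-layer} decoders.

Decoders used in imaging are deeper. Each layer doubles the side length of the image, so the depth grows like $\log d$. The two-layer argument covers the range by subspaces whose dimension is about the number of weights, and this has no direct analogue in deeper networks, where the weights of many layers are multiplied together. It is therefore natural to ask how the number of measurements depends on depth and resolution, and whether the number of weights is the right measure of complexity \cite{Heckel}.

\subsection{Our contributions}

Let $P$ be the number of weights, $L$ the depth and $k$ the largest number of channels. For the usual upsampling operators, our results are the following.

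\begin{itemize}
\item Net-PGD recovers every image in the range of the decoder from $O(P(L\log(kL)+\log d))$ linear Gaussian measurements (Theorem~\ref{thm:cs}). The costs of depth and resolution add, rather than multiply. The result holds for every seed, puts no bound on the weights, and tolerates noise and inexact projections.

\item For images with pixel values in $[0,1]$, root mean squared error $\varepsilon$ needs only $O(P(L\log(kL)+\log(1/\varepsilon)))$ measurements. This version also covers channel normalization and a sigmoid output.

\item The same bounds hold for phase retrieval from a good initial estimate. For images with constant correlation with a known vector, such as the constant image, one extra projection supplies that estimate (Theorem~\ref{thm:pr}).

\item For bilinear decoders of equal widths with a random seed and $P\le d^{1-\gamma}$, stable recovery needs $\Omega_\gamma(P(L\log k+\log d))$ measurements (Theorem~\ref{thm:lower}). This holds for every Lipschitz measurement map and every algorithm, however well initialized.
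\end{itemize}

For these decoders, with $L\le k^{O(1)}$, the sample complexity is therefore $\Theta(P(L\log k+\log d))$, and Net-PGD attains it. As in \cite{JH}, we assume that the projection step can be carried out; see Appendix~\ref{app:proj}.

\subsection{Prior work}

Compressive sensing with a trained generator was introduced in \cite{Bora}, and lower bounds were given in \cite{KKP,LS}. Projected gradient methods for such priors were studied in \cite{SH,Hyder}. In these works the weights are known and the latent code is unknown. Our convergence arguments follow the standard analysis of projected gradient descent \cite{Blum,Sol,JH}. Our initializer is a variant of one step of the projected power method of Liu, Wang and Liu \cite{LWL}, who also noted that non-negativity of images supplies the correlation it needs.

For untrained networks, the closest result besides \cite{JH} is that of Heckel \cite[Theorem 1]{Heckel}. If the weights have norm at most $B$ and the seed has norm at most $B'$, then order $PL\log(LBB'/\delta)$ measurements suffice for a minimizer of the measurement loss to have additive error $O(\delta)$. This bound diverges as $\delta\to0$ or $B\to\infty$. Gradient descent on over-parameterized two-layer generators is analyzed in \cite{HS}, where the guarantee concerns smooth signals. See \cite{Survey} for a survey. We know of no earlier lower bound that captures the depth dependence of an untrained decoder.

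We use several ideas from learning theory. The layer-by-layer count of activation patterns is due to Bartlett, Maiorov and Meir \cite{BMM} and Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM}. Applied to all pixels at once, it leads to $PL\log(dkL)$ measurements. We combine it with an argument of Warren \cite{Warren}, so that it is applied to only $P$ pixels at a time. Zhang and Kileel \cite{ZK} use a related slicing argument to cover semialgebraic sets, and Ou and B\"olcskei \cite{OB} give tight covering numbers for fully connected networks with bounded weights. Our lower bound uses bit extraction \cite{BMM,BHLM,SYZ} and memorization by thin slabs \cite{Baum,BELM}. The additional difficulty is to run these constructions inside a decoder that has no biases, receives a random seed, and averages neighboring pixels after every layer, while controlling the norm of the whole image.

\section{Notation}

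We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product and $\sigma(t)=t_+=\max(t,0)$ for the ReLU. Scalar functions act entrywise, and $\sign(0)=1$. The covering number of a set $T$ at radius $\tau$ is $\mathcal N(T,\tau)$. The letters $c,C$ denote positive absolute constants that may change from line to line, except in Appendix~\ref{app:lower}, where they may depend on $\gamma$.

\section{Problem setup}

\subsection{Deep decoder priors}

Fix a depth $L\ge2$, a seed $Z_1\in\R^{d_1\times k_1}$ and upsampling matrices $U_l\in\R^{d_{l+1}\times d_l}$, with $d_L=d$. The weights are $\w=\{W_1,\dots,W_L\}$, where $W_l\in\R^{k_l\times k_{l+1}}$ and $k_{L+1}=1$. The decoder and its range are
\begin{equation}\label{eq:dec}
Z_{l+1}=U_l\,\sigma(Z_lW_l)\quad(1\le l<L),\qquad G(\w)=Z_LW_L,\qquad \cS=\{G(\w)\}\subset\R^d .
\end{equation}
Put $P=\sum_lk_lk_{l+1}$ and $k=\max_lk_l$. In the upper bounds each column of $Z_lW_l$ may also have a bias, in which case $P$ counts the biases too.

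For a pixel $i$, let $R_L(i)=\{i\}$. Let $R_l(i)$ be the set of columns of $U_l$ that have a nonzero entry in a row belonging to $R_{l+1}(i)$. The \emph{receptive field size} is $\rho=\max_{i,l}|R_l(i)|$. Nearest-neighbor upsampling has $\rho=1$. Bilinear upsampling by a factor of two has $\rho\le9$ at every depth, because along each axis three consecutive outputs depend on at most three consecutive inputs. Define
\[
\Lambda=\log(\rho kL),\qquad \mathcal H(\tau)=P\big(L\Lambda+\log(1/\tau)\big)\quad(0<\tau\le1).
\]

\begin{definition}\label{def:prior}
A decoder prior is a set $\cM\subset\R^d$ with an error floor $r$ and a complexity $H$, of one of two types.
\begin{itemize}
\item \emph{Exact prior:} $\cM$ is the closure of $\cS$, $r=0$ and $H=P(L\Lambda+\log d)$.
\item \emph{Bounded prior at accuracy $\varepsilon\in(0,1]$:} $\cM$ is the closure of a nonempty subset of $\phi(\cS)\cap[0,1]^d$, where $\phi:\R\to\R$ is continuous and nondecreasing. Here $r=\varepsilon\sqrt d$ and $H=P(L\Lambda+\log(1/\varepsilon))$.
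\end{itemize}
We write $[h]=\max(\|h\|,r)$ and $\cD=\{x-x':x,x'\in\cM\cup\{0\}\}$.
\end{definition}

Channel normalization applies one affine map to all pixels of a channel. If upsampling preserves constants, this map can be absorbed in the next weights and biases. A decoder with channel normalization and a sigmoid output, as used in the experiments of \cite{JH}, therefore defines a bounded prior.

\subsection{Measurement models and assumptions}

The matrix $A\in\R^{n\times d}$ has independent $N(0,1/n)$ entries. We observe $y=Ax^*+e$ or $y=|Ax^*|+e$, where $x^*\in\cM$ and $e$ is arbitrary noise.

\begin{definition}
The matrix $A$ satisfies the restricted eigenvalue condition $(\cM,\alpha)$-REC if
\[
|\ip{Ah}{Ah'}-\ip h{h'}|\le\alpha[h][h']\qquad\text{for all }h,h'\in\cD .
\]
\end{definition}

For the exact prior this implies the condition of \cite{JH}, both on $\cS$ and on $\cS-\cS$.

\begin{lemma}\label{lem:rec}
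Let $\cM$ be a decoder prior of any depth and let $0<\alpha<1$. If $n\ge CH/\alpha^2$, then $A$ satisfies $(\cM,\alpha)$-REC with probability at least $1-e^{-c\alpha^2n}$.
\end{lemma}

\noindent\textbf{\textit{Proof sketch:}} We count the ways in which images in $\cS$ can compare with $m$ pixel thresholds. Each outcome can be identified from at most $P$ tight comparisons and a connected component of the set of weights that makes them tight. Choosing the comparisons costs a factor $m^{O(P)}$. These $P$ pixels involve at most $\rho kP$ units per layer, so there are only $e^{O(PL\Lambda)}$ components, whatever the size of the image. This bounds the covering numbers of $\cD$, and chaining gives the lemma. Full proofs of all our results are in Appendix~\ref{app:proofs}.

\section{Linear compressive sensing with a deep decoder prior}

Algorithm~\ref{alg:cs} is Net-PGD \cite{JH} with step size one. We call $x\in\cM$ a \emph{$\xi$-projection} of $v$ if
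\[
\|x-v\|^2\le\min_{x'\in\cM}\|x'-v\|^2+\xi^2 .
\]

\begin{algorithm}[h]
\caption{Net-PGD for linear measurements.}\label{alg:cs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y$, $A$, tolerance $\xi\ge0$. Set $x^0=0$.
\FOR{$t=0,1,2,\dots$}
\STATE $v^t\leftarrow x^t-A^\top(Ax^t-y)$
\STATE $x^{t+1}\leftarrow$ a $\xi$-projection of $v^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cs}
Let $\cM$ be a decoder prior and let $n\ge CH$. With probability at least $1-e^{-cn}$, for all $x^*\in\cM$, $e\in\R^n$ and $t\ge0$, Algorithm~\ref{alg:cs} with $y=Ax^*+e$ satisfies
\begin{equation}\label{eq:rate}
\|x^t-x^*\|\le2^{-t}\|x^0-x^*\|+r+6\|e\|+2\xi .
\end{equation}
\end{theorem}

\noindent\textbf{\textit{Proof sketch:}} Comparing $x^{t+1}$ with $x^*$ in the projection step bounds the new error by an inner product that involves only elements of $\cD$. Lemma~\ref{lem:rec} then shows that the error contracts until it reaches the floor.

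\medskip
For the exact prior with $e=0$ and $\xi=0$, the iterates converge linearly to $x^*$. A fixed image $x\notin\cM$ is also covered. Take $x^*\in\cM$ nearest to $x$ and treat $A(x-x^*)$ as noise; its norm is at most $2\|x-x^*\|$ with probability at least $1-e^{-cn}$.

\section{Compressive phase retrieval under a deep decoder prior}

For magnitude-only measurements, Net-PGD takes the missing signs from the current iterate.

\begin{algorithm}[h]
\caption{Net-PGD for magnitude-only measurements.}\label{alg:pr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y$, $A$, tolerance $\xi\ge0$, initial estimate $x^0\in\cM$.
\FOR{$t=0,1,2,\dots$}
\STATE $v^t\leftarrow x^t-A^\top\big(Ax^t-y\circ\sign(Ax^t)\big)$
\STATE $x^{t+1}\leftarrow$ a $\xi$-projection of $v^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given a fixed unit vector $u$, put $g=\sqrt n\,Au$ and define an initial estimate by
\begin{equation}\label{eq:init}
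v=A^\top(y\circ\sin g)-\frac{\ip y{\cos g}}{\sqrt n}\,u,\qquad
\tilde x\in\arg\min_{x\in\cM}\|x-v\|,\qquad x^0=\|y\|\frac{\tilde x}{\|\tilde x\|}.
\end{equation}

\begin{theorem}\label{thm:pr}
There is an absolute constant $\delta>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $\cM$ be a decoder prior and let $n\ge CH$. With probability at least $1-e^{-cn}$, Algorithm~\ref{alg:pr} with $y=|Ax^*|+e$ satisfies \eqref{eq:rate} for all nonzero $x^*\in\cM$, all $x^0\in\cM$ and all $e$ such that
\[
\|x^0-x^*\|\le\delta\|x^*\|,\qquad r+6\|e\|+2\xi\le\delta\|x^*\|.
\]
\item[(b)] Let $\cM$ be the exact prior, $0<\mu\le1$ and $n\ge CH/\mu^2$. With probability at least $1-e^{-c\mu^2n}$, for all nonzero $x^*\in\cM$ with $\ip u{x^*}\ge\mu\|x^*\|$, the estimate \eqref{eq:init} computed from $y=|Ax^*|$ lies in $\cM$ and satisfies $\|x^0-x^*\|\le\delta\|x^*\|$.
\end{enumerate}
\end{theorem}

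\noindent\textbf{\textit{Proof sketch:}} Near $x^*$, wrong signs act as noise whose norm is a small fraction of the current error, so the argument for Theorem~\ref{thm:cs} applies. In (b), Gaussian integration by parts shows that $\E v$ is a multiple of $x^*$, and the projection removes most of the fluctuation around this mean.

\medskip
If $x^*\in[0,1]^d$ has mean pixel value $\beta$, its correlation with the constant image is at least $\sqrt\beta$. Such images are thus recovered from $O(H/\beta)$ magnitudes with no initial estimate supplied.

\section{Lower bound on sample complexity}

By the \emph{standard decoder} we mean \eqref{eq:dec} without biases and with $k_1=\dots=k_L=k$, in the following setting. The rows of $Z_1$ are indexed by a square grid with $d_1\ge4$ nodes, and its entries are independent and uniform on $[0,1]$. Each $U_l$ halves the grid spacing by bilinear interpolation, keeping the values at the old nodes.

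\begin{theorem}\label{thm:lower}
For each $\gamma\in(0,1)$ there are $c_\gamma,k_\gamma>0$ such that the following holds for the standard decoder with $L\ge2$, $k\ge k_\gamma$ and $P\le d^{1-\gamma}$, with probability at least $0.99$ over the seed. Let $K\ge1$, let $f:\cS\to\R^n$ be any $K$-Lipschitz map, and let $\Delta:\R^n\to\R^d$ be any map.
\begin{enumerate}
\item[(a)] Let $x^\circ\in\cS$ be the upsampled first channel of the seed. Suppose that, for some $\delta>0$,
\[
\|\Delta(f(x)+e)-x\|\le K\|e\|\qquad\text{whenever }x\in\cS,\ \|x-x^\circ\|\le\delta,\ \|e\|\le\delta .
\]
Then $n\ge c_\gamma P(L\log k+\log d)/\log(2K)$.
\item[(b)] Suppose that $4^L\ge d^\gamma$, and that $\|\Delta(f(x)+e)-x\|\le K\|e\|+c_\gamma\sqrt d$ for all $x\in\cS\cap[0,1]^d$ and all $e$. Then $n\ge c_\gamma PL\log k/\log(2K)$.
\end{enumerate}
\end{theorem}

Under the REC for the exact prior, the maps $x\mapsto Ax$ and $x\mapsto|Ax|$ are $2$-Lipschitz on $\cS$. Part (a) thus applies to the guarantees of Theorems~\ref{thm:cs} and \ref{thm:pr}, with $\Delta$ returning a limit point of the iterates. Part (b) shows that the depth term is needed even for constant per-pixel error.

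\medskip
\noindent\textbf{\textit{Proof sketch:}} By a volume argument it suffices to find many well-separated images of comparable norm. One construction places order $P$ bumps at freely chosen nodes of the seed grid. The other quantizes the interpolated seed, hashes the result to an address, and outputs a bit stored at that address. The weights can store order $PL\log k$ bits. Upsampling does not disturb this computation at pixels whose neighbors have the same quantized value. If the network is deep, most pixels have this property. If it is shallow, one extra channel masks out most of those that do not.

\appendix

\section{The projection step}\label{app:proj}

Projecting to $\cM$ means fitting the decoder to a given image. This problem is non-convex, and we do not give an efficient algorithm for it. Our theorems bound the number of measurements and the number of projections. We take closures in Definition~\ref{def:prior} so that exact projections exist. For every $\xi>0$, a $\xi$-projection can be chosen among actual network outputs.

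\section{Discussion of the sample complexity}

The table compares the bounds for $\rho=O(1)$.

\begin{center}
\begin{tabular}{llll}
\toprule
Result & Order of $n$ & Depth & Guarantee\\
\midrule
\cite{JH} & $k_1k_2\log d$ & $2$ & exact\\
\cite{Heckel} & $PL\log(LBB'/\delta)$ & any & error $\delta$, weight norm at most $B$\\
Theorems~\ref{thm:cs}, \ref{thm:pr} & $P(L\log(kL)+\log d)$ & any & exact\\
Theorems~\ref{thm:cs}, \ref{thm:pr} & $P(L\log(kL)+\log(1/\varepsilon))$ & any & error $\varepsilon\sqrt d$, pixels in $[0,1]$\\
Theorem~\ref{thm:lower} & $P(L\log k+\log d)$ & any & necessary\\
\bottomrule
\end{tabular}
\end{center}

For $L=2$, $k\le d$ and an arbitrary upsampling matrix with $d_1\le d$, we have $\rho\le d$, so our theorems contain the bound of \cite{JH}. For local upsampling and a bounded prior they replace it by $O(k_1k_2\log(2k/\varepsilon))$, which does not depend on $d$.

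For a seed grid of fixed size, $L$ is of order $\log d$. Counting activation patterns over all pixels then gives order $P\log^2d$. In the range of Theorem~\ref{thm:lower}, with $L\le k^{O(1)}$, the true order is $P\log d\,\log k$.

If $L$ is larger than every power of $k$, our upper and lower bounds differ by the factor $\log(kL)/\log k$. We have not closed this gap. The lower bound is proved only for the standard decoder, and phase retrieval of images with no known correlated vector still requires an initial estimate.

\section{Proofs and auxiliary lemmas}\label{app:proofs}

We use two published results. The first is the Pollack--Roy form of the Oleinik--Petrovskii--Milnor--Thom bound. The second is Dirksen's bound for quadratic processes, with the $\gamma_2$ functional bounded by Dudley's integral.

\begin{fact}[{\cite[Theorem 6.2.1]{Mat}}]\label{f:poly}
Consider $s$ real polynomials of degree at most $D$ in $P$ variables, with $s\ge P\ge2$. Partition $\R^P$ according to their signs in $\{-,0,+\}$. The parts have at most $(50Ds/P)^P$ connected components in total.
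\end{fact}

\begin{fact}[{\cite[Theorem 5.5]{Dirksen}}]\label{f:chain}
Let $(X_t)_{t\in T}$ be a separable process on a metric space, with subgaussian norms $\|X_t\|_{\psi_2}\le1$ and $\|X_s-X_t\|_{\psi_2}\le\operatorname{dist}(s,t)$. Put $I=\int_0^\infty\sqrt{\log\mathcal N(T,\tau)}\,d\tau$. For $n$ independent copies of the process and $z\ge1$, with probability at least $1-e^{-z}$,
\[
\sup_{t\in T}\Big|\frac1n\sum_{i=1}^nX_{t,i}^2-\E X_t^2\Big|\le C\Big(\frac{I+\sqrt z}{\sqrt n}+\frac{I^2+z}n\Big).
\]
\end{fact}

\subsection{The restricted eigenvalue condition}

\begin{lemma}\label{lem:count}
Fix pixels $i_1,\dots,i_m$, with repetitions allowed, and real thresholds $\theta_1,\dots,\theta_m$. As $\w$ varies, the vector $(\mathbf 1\{G(\w)_{i_j}>\theta_j\})_{j\le m}$ takes at most $(2m+1)^Pe^{CPL\Lambda}$ values.
\end{lemma}

\begin{proof}
\emph{Generic thresholds.} Choose one witness $\w$ for each value, and increase every threshold by a small positive amount. Each witness keeps its value, and none of the functions $g_j(\w)=G(\w)_{i_j}-\theta_j$ vanishes at a witness. Any $P+1$ pixel values define a locally Lipschitz map $\R^P\to\R^{P+1}$, whose image has measure zero. We can therefore choose the increments so that no $P+1$ of the $g_j$ vanish together. It remains to count the realized strict sign vectors $s\in\{\pm1\}^m$ of $(g_1,\dots,g_m)$.

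\emph{Reduction to $P$ pixels.} This step is Warren's argument \cite{Warren}. For $I\subset\{1,\dots,m\}$ let $V_I=\{\w:g_j(\w)=0\text{ for all }j\in I\}$. Given a realized $s$, put $F=\{\w:s_jg_j(\w)\ge0\text{ for all }j\}$. Choose a point of $F$ at which the set $I$ of vanishing $g_j$ is as large as possible. Then $|I|\le P$. Let $V$ be the connected component of $V_I$ containing this point.

The set $V\cap F$ is nonempty and closed in $V$. By maximality of $I$, at each of its points we have $s_jg_j>0$ for all $j\notin I$. It is therefore also open in $V$, and so equals $V$. Hence $s$ is determined by $I$, $V$ and $(s_j)_{j\in I}$. Since $\sum_{j\le P}\binom mj2^j\le(2m+1)^P$, it suffices to show that $V_I$ has at most $e^{CPL\Lambda}$ components whenever $|I|\le P$.

\emph{Counting components.} The pixels indexed by $I$ depend on at most $\rho kP$ entries of each matrix $Z_lW_l$. Call the signs of these entries in layers $1,\dots,l$ the \emph{state} at level $l$. Once the state at level $l-1$ is fixed, the relevant entries of layer $l$ agree with fixed polynomials in $\w$ of degree at most $l$. By Fact~\ref{f:poly}, each state has at most $(50\rho kL)^P$ extensions to the next level. So there are at most $(50\rho kL)^{P(L-1)}$ states at level $L-1$.

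Fix one such state. By induction over the layers, the points of $V_I$ with this state are exactly the points at which the associated polynomials, including those for $g_j$ with $j\in I$, have prescribed signs. There are at most $\rho kPL$ such polynomials, of degree at most $L$. By Fact~\ref{f:poly} this set has at most $(50\rho kL^2)^P$ components. Summing over states proves the claim.
\end{proof}

We pass to covering numbers by Dudley's sampling argument \cite{Dudley}.

\begin{lemma}\label{lem:cover}
Let $\phi$ be continuous and nondecreasing, and let $F\subset\phi(\cS)\cap[-1,1]^d$. Then $\log\mathcal N(F,\tau\sqrt d)\le C\mathcal H(\tau)$ for $0<\tau\le1$.
\end{lemma}

\begin{proof}
It suffices to bound the size $M\ge2$ of a $\tau\sqrt d$-separated subset of $F$. Draw a pixel $i$ and a threshold $\theta\in[-1,1]$ uniformly. The test $\mathbf 1\{x_i>\theta\}$ distinguishes two points $x,x'$ of the subset with probability
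\[
\frac{\|x-x'\|_1}{2d}\ge\frac{\|x-x'\|^2}{4d}\ge\frac{\tau^2}4 .
\]
By a union bound, some set of $m=\lceil8\tau^{-2}\log M\rceil$ tests distinguishes all pairs. A test $\phi(G(\w)_i)>\theta$ is either constant or equivalent to a test $G(\w)_i>\theta'$. Put $z=(\log M)/P$. Lemma~\ref{lem:count} gives
\[
z\le CL\Lambda+\log(21\tau^{-2}Pz).
\]
Now $P\le2k^2L$ gives $\log P\le3\Lambda$, and $\log z\le z/2$. Hence $z\le C(L\Lambda+\log(1/\tau))$.
\end{proof}

Let $\cT=\{h/[h]:h\in\cD,\ h\ne0\}\cup\{0\}$, a subset of the unit ball. Let $a_1,\dots,a_n$ be the rows of $\sqrt n\,A$. They are independent standard Gaussian vectors.

\begin{lemma}\label{lem:avg}
Fix $1$-Lipschitz functions $f_1,f_2:\R\to\R$ with $|f_1(0)|,|f_2(0)|\le1$, and a measurable function $b:\R^d\to[-1,1]$. Put $Y_{s,t}(a)=b(a)f_1(\ip as)f_2(\ip at)$. If $0<\alpha<1$ and $n\ge CH/\alpha^2$, then with probability at least $1-e^{-c\alpha^2n}$,
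\[
\sup_{s,t\in\cT}\Big|\frac1n\sum_{i=1}^nY_{s,t}(a_i)-\E Y_{s,t}(a_1)\Big|\le\alpha .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:entropy}
\log\mathcal N(\cT,\tau)\le C\big(H+P\log(1/\tau)\big)\qquad(0<\tau\le1).
\end{equation}
For the exact prior, running two decoders in parallel shows that $\cS-\cS$ lies in the range $\cS'$ of a decoder with the same seed and upsampling, at most $2k$ channels and at most $4P$ parameters. Since $\cS'$ is a cone, $\cT$ lies in the closure of $\cS'\cap[-1,1]^d$. Lemma~\ref{lem:cover} at accuracy $\tau/\sqrt d$ gives \eqref{eq:entropy}.

For a bounded prior, the map $h\mapsto h/[h]$ is the projection of $h/r$ to the unit ball, so it is $1/r$-Lipschitz. Thus $\mathcal N(\cT,\tau)\le(1+\mathcal N(\cM,\tau r/2))^2$. Lemma~\ref{lem:cover} at accuracy $\tau\varepsilon/2$ gives \eqref{eq:entropy}.

Since $P\le H$, the entropy integral of $\cT\times\cT$ is at most $C\sqrt H$. The processes $X^\pm_{s,t}=b(a)f_1(\ip as)\pm f_2(\ip at)$ have subgaussian norm at most $C$, and their increments have subgaussian norm at most $C(\|s-s'\|+\|t-t'\|)$. Also $4Y=(X^+)^2-(X^-)^2$. Apply Fact~\ref{f:chain} to constant multiples of both processes, with $z$ a small multiple of $\alpha^2n$.
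\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Take $b=1$ and $f_1(z)=f_2(z)=z$ in Lemma~\ref{lem:avg}.
\end{proof}

\subsection{Convergence of Net-PGD}

\begin{lemma}\label{lem:step}
Suppose $A$ satisfies $(\cM,1/8)$-REC. Let $x^*\in\cM$, $x\in\cM\cup\{0\}$ and $e'\in\R^n$. If $x^+$ is a $\xi$-projection of $v=x-A^\top(Ax-Ax^*-e')$, then
\[
[x^+-x^*]\le\max\Big\{r,\ \tfrac14[x-x^*]+3\|e'\|+\xi\Big\}.
\]
\end{lemma}

\begin{proof}
Put $h=x-x^*$ and $h^+=x^+-x^*$. We may assume $\|h^+\|>\max(r,\xi)$, so that $[h^+]=\|h^+\|$. Expanding $\|x^+-v\|^2\le\|x^*-v\|^2+\xi^2$ and using the REC gives
\begin{align*}
\|h^+\|^2&\le2\ip{h^+}{(I-A^\top A)h}+2\ip{Ah^+}{e'}+\xi^2\\
&\le\tfrac14[h]\,\|h^+\|+2\sqrt{9/8}\,\|e'\|\,\|h^+\|+\xi\|h^+\| .
\end{align*}
Divide by $\|h^+\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Put $h^t=x^t-x^*$. Lemmas~\ref{lem:rec} and \ref{lem:step} give
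\begin{equation}\label{eq:recursion}
[h^{t+1}]\le\max\Big\{r,\ \tfrac12[h^t]+3\|e\|+\xi\Big\}.
\end{equation}
Since $[h^0]\le\|h^0\|+r$, induction yields
\begin{equation}\label{eq:solved}
[h^t]\le2^{-t}\|h^0\|+r+6\|e\|+2\xi ,
\end{equation}
which implies \eqref{eq:rate}.
\end{proof}

For phase retrieval we need to bound the effect of wrong signs.

\begin{lemma}\label{lem:phase}
There is an absolute constant $\delta_0\in(0,1)$ with the following property. If $n\ge CH$, then with probability at least $1-e^{-cn}$,
\[
\big\||Ax^*|\circ\sign(Ax)-Ax^*\big\|\le\tfrac1{12}[x-x^*]
\]
for all $x,x^*\in\cM$ with $[x-x^*]\le\delta_0\|x^*\|$.
\end{lemma}

\begin{proof}
We may assume $h=x-x^*\ne0$. Put $s=x^*/\|x^*\|$ and $t=h/[h]$. Both belong to $\cT$, since $r\le[h]\le\|x^*\|$. If entry $i$ of the vector on the left is nonzero, then $(Ax)_i(Ax^*)_i\le0$. In that case $|(Ax^*)_i|\le|(Ah)_i|$, and the entry has magnitude $2|(Ax^*)_i|$. The squared norm is therefore at most
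\begin{equation}\label{eq:phase}
4[h]^2\cdot\frac1n\sum_{i=1}^n\ip{a_i}t^2\,\mathbf 1\{|\ip{a_i}s|\le\delta_0|\ip{a_i}t|\}.
\end{equation}
For $R>0$ and real $p,q$, considering the cases $|q|\ge2R$ and $|q|<2R$ shows that
\[
q^2\,\mathbf 1\{|p|\le\delta_0|q|\}\le4(|q|-R)_+^2+\delta_0^{-2}(4\delta_0R-|p|)_+^2 .
\]
Assume $4\delta_0R\le1$ and apply Lemma~\ref{lem:avg} to each of the two squares. With $\zeta$ a standard Gaussian variable, the average in \eqref{eq:phase} is at most
\[
4\E(|\zeta|-R)_+^2+64\delta_0R^3+(4+\delta_0^{-2})\alpha .
\]
Here we used $\|t\|\le1$, $\|s\|=1$ and $\Pr(|\zeta|\le z)\le z$. Choose the constant $R$ large, then $\delta_0$ small, then $\alpha$ small, so that this sum is at most $1/576$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
(a) Take $\delta=\delta_0/2$. A step of Algorithm~\ref{alg:pr} has the form in Lemma~\ref{lem:step} with $e'=y\circ\sign(Ax^t)-Ax^*$. Suppose \eqref{eq:solved} holds at time $t$, as it does at time $0$. Then $[h^t]\le\delta_0\|x^*\|$, so Lemma~\ref{lem:phase} gives $\|e'\|\le[h^t]/12+\|e\|$. Lemma~\ref{lem:step} now gives \eqref{eq:recursion}, and hence \eqref{eq:solved} at time $t+1$.

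(b) Put $s=x^*/\|x^*\|$ and $\mu'=\ip us\in[\mu,1]$. Then
\[
\frac v{\|x^*\|}=\frac1n\sum_{i=1}^n|\ip{a_i}s|\big(\sin\ip{a_i}u\;a_i-\cos\ip{a_i}u\;u\big).
\]
Gaussian integration by parts, applied to $a\mapsto|\ip as|\sin\ip au$, gives $\E v=\kappa x^*$, where
\[
\kappa=\E\big[\sign\ip as\,\sin\ip au\big]=e^{-(1-\mu'^2)/2}\,\E\sin(\mu'|\zeta|)
\ge e^{-1/2}\sqrt{\tfrac2\pi}\Big(\mu'-\frac{\mu'^3}3\Big)\ge\frac\mu4 .
\]
We used $\sin z\ge z-z^3/6$ for $z\ge0$.

Set $\alpha=\delta\mu/33$. Apply Lemma~\ref{lem:avg} with $f_1(z)=|z|$ twice: once with $b(a)=\sin\ip au$ and $f_2(z)=z$, and once with $b(a)=\cos\ip au$ and $f_2=1$. This gives $|\ip{v-\kappa x^*}t|\le2\alpha\|x^*\|$ for all $t\in\cT$, uniformly in $x^*$. The exact prior is a cone, so $\kappa x^*\in\cM$ and
\[
\|\tilde x-\kappa x^*\|^2\le2\ip{v-\kappa x^*}{\tilde x-\kappa x^*}\le4\alpha\|x^*\|\,\|\tilde x-\kappa x^*\| .
\]
Since $4\alpha<\kappa$, it follows that $\tilde x\ne0$ and $\big\|\tilde x/\|\tilde x\|-s\big\|\le8\alpha/\kappa\le32\alpha/\mu$. Lemma~\ref{lem:rec} gives $\big|\|y\|-\|x^*\|\big|\le\alpha\|x^*\|$. Thus $x^0\in\cM$ and $\|x^0-x^*\|\le(33\alpha/\mu)\|x^*\|=\delta\|x^*\|$.
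\end{proof}

\subsection{The lower bound}\label{app:lower}

We begin with a lemma on ordinary ReLU networks, without upsampling. It combines linear hashing \cite{CW} with bit extraction in the style of \cite{BHLM,SYZ}.

\begin{lemma}\label{lem:lookup}
Let $q\ge4$ be a power of two, let $J,\ell,s\ge1$ be integers, let $0<\nu<1$, and put $N=q^2J^2\log_2q$. Give each label $\lambda\in\{0,\dots,q^s-1\}^\ell$ a mass $m_\lambda\ge0$. Suppose the total mass is $M>0$ and every $m_\lambda$ is at most $M/N$. Then there are at least $e^{N/24}$ binary functions $\chi$ of the label such that:
\begin{enumerate}
\item[(i)] any two of them differ on a set of mass at least $M/4$;
\item[(ii)] each is computed by a ReLU network with biases, width at most $2q+\ell+12$ and at most $2\ell s+6J+6$ hidden layers, in the sense that on each box $\lambda+[0,1-\nu]^\ell$ the output equals $\chi(\lambda)$ and every unit is affine.
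\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $N'\in[N/2,N]$, and note that $N'>q$. A label has $\ell s$ digits in base $q$. Let its address $j(\lambda)$ be a linear combination of these digits modulo $N'$. If the coefficients are uniformly random, two distinct labels have the same address with probability $1/N'$. So we can fix the coefficients so that the masses $M_j$ of the addresses satisfy
\[
\sum_jM_j^2\le\sum_\lambda m_\lambda^2+M^2/N'\le3M^2/N .
\]
For $\omega\in\{0,1\}^N$ put $\chi_\omega(\lambda)=\omega_{j(\lambda)}$. For fixed $\omega$ and uniform $\omega'$, Hoeffding's inequality shows that $\chi_\omega$ and $\chi_{\omega'}$ differ on mass less than $M/4$ with probability at most $e^{-N/24}$. A greedy selection gives (i).

For (ii) we use four operations.
\begin{itemize}
\item \emph{Carrying.} One unit passes a non-negative number to the next layer.
\item \emph{Division.} Let $D\ge1$ and $0\le i<qD$ be integers. For $t\in i+[0,1-\nu]$,
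\[
\lfloor t/D\rfloor=\frac1\nu\sum_{a=1}^{q-1}\big(\sigma(t-aD+\nu)-\sigma(t-aD)\big),
\]
and these units are affine on that interval. One layer thus yields a leading digit and the remainder. A quotient smaller than $q^h$ takes $h$ layers.
\item \emph{Tables.} Every function of an integer $i\in\{0,\dots,q-1\}$ is an affine combination of the same $q-1$ units $\sigma(i-a)$, $0\le a\le q-2$.
\item \emph{Gating.} If $0\le w\le B$ and $z$ is a non-negative integer, then $\sigma(w-Bz)=w\,\mathbf 1\{z=0\}$.
\end{itemize}
First extract the digits of the label and accumulate their linear combination, using $\ell s$ layers. All later units are constant on each box. Reduce modulo $N'$ in at most $\ell s+1$ layers, which is possible because the quotient is less than $\ell sq$. In at most $2J+2$ more layers, write the address in mixed radix as $(j_1,\dots,j_5)$, with radices $q,q,J,J,\log_2q$.

Let $T(j_1,j_2,j_3)<q^J$ be the integer whose $j_4$-th base-$q$ digit has $j_5$-th bit equal to $\omega_j$. For each $g\in\{0,\dots,J-1\}$ use two layers. The first supplies $T(j_1,i,g)$ and $|j_2-i|$ for all $i<q$ by tables, and supplies $|j_3-g|$ with two more units. The second adds
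\[
\sum_{i=0}^{q-1}\sigma\big(T(j_1,i,g)-q^J|j_2-i|-q^J|j_3-g|\big)
\]
to a carried sum. After $2J$ layers this sum equals $T(j_1,j_2,j_3)$.

Next extract the digits of this integer in turn, gate digit $i$ by $|j_4-i|$, and accumulate. This takes $2J$ layers and yields digit $j_4$. Finally obtain its bits and the numbers $|j_5-i|$ by tables, and gate once more. These two layers yield $\omega_j$. Every layer uses at most $2q$ working units and at most $\ell+12$ carried values.
\end{proof}

\paragraph{Conventions.} From now on the decoder is standard and $P\le d^{1-\gamma}$. Constants may depend on $\gamma$. We take $k$, and hence $d$, large in terms of $\gamma$. Note that
\[
k^2L/2\le P\le k^2L,\qquad 2^L\le d\le4^{L-1}d_1,\qquad d_{L-1}\ge d/4 .
\]
The rows of $Z_l$ are indexed by \emph{grid $l$}, which has spacing $2^{-(l-1)}$. A face of a grid is a node, an edge or a square cell. We use three properties of bilinear interpolation.
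\begin{enumerate}
\item[(U1)] Under repeated upsampling from grid $l$, the value at a finer node $p$ is the bilinear interpolant. It is a convex combination, with positive weights, of the values at the corners of the smallest face of grid $l$ containing $p$.
\item[(U2)] Upsampling commutes with linear combinations of channels and preserves non-negativity. One unit per layer can therefore carry a non-negative channel.
\item[(U3)] We have $\|v\|\le\|U_lv\|\le2\|v\|$. Indeed, $U_l$ keeps the old values, its row sums are $1$ and its column sums are at most $4$.
\end{enumerate}
Write $z_0(p),z_1(p),\dots$ for the interpolated channels of the seed. Thus $x^\circ$ is $z_0$ on grid $L$. Call $\cF\subset\R^d$ a \emph{packing} if it lies in the unit ball, its points are at distance at least $c$ from one another, and $x^\circ+\theta x\in\cS$ for all $x\in\cF$ and $\theta\in\R$. Both constructions below carry $z_0$ through every layer, so the last requirement is met by the choice of $W_L$.

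\begin{lemma}\label{lem:bumps}
If $4^L<d^{\gamma/8}$, then almost surely there is a packing with $\log|\cF|\ge cP\log d$.
\end{lemma}

\begin{proof}
Put $\ell=\lfloor k/4\rfloor$ and carry the vector $z(p)=(z_0(p),\dots,z_{\ell-1}(p))$ through all layers. Call a seed node \emph{even} if both of its coordinates are even, counting from $0$. There are at least $d_1/4$ even nodes, and a face of grid $1$ contains at most one of them.

Choose any $\ell-1$ even nodes. By (U1), at every other node $p$ of any grid, $z(p)$ puts positive weight on a seed node that was not chosen. So almost surely, for all such choices, the $\ell-1$ chosen vectors are linearly independent and their span contains $z(p)$ for no other node $p$. There are then linear forms $w,w'$ in $z(p)$ such that $w$ vanishes exactly at the chosen nodes and $w'$ takes any prescribed positive values there. For small $\eta>0$, the function
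\[
\eta^{-1}\big(\sigma(w+\eta w')-2\sigma(w)+\sigma(w-\eta w')\big)=\big(|w'|-|w|/\eta\big)_+
\]
has the prescribed values at the chosen nodes and vanishes at all others. This is the slab construction of \cite{Baum,BELM}.

Upsampling turns each nonzero value into a bump. Bumps at distinct even nodes have disjoint supports, whatever layers created them. We prescribe the values so that every bump has norm one on grid $L$. Use $\lfloor k/5\rfloor$ triples of units in each hidden layer, and one more unit to carry the sum of the earlier bumps. This fits in $k$ channels and creates
\[
N_0=(L-1)\lfloor k/5\rfloor(\ell-1)\in[cP,P]
\]
bumps in total.

Give each of the $N_0$ bumps its own group of $Q=\lfloor d_1/(4N_0)\rfloor$ possible even nodes, with the groups disjoint. Since $d_1\ge d^{1-\gamma/8}$, we have $Q\ge4d^{\gamma/2}$. Each word in $\{1,\dots,Q\}^{N_0}$ then gives an image of squared norm $N_0$. The squared distance between two images is twice the Hamming distance between their words. A Hamming ball of radius $N_0/2$ has at most $2^{N_0}Q^{N_0/2}$ words. Greedy selection therefore gives $(Q/4)^{N_0/2}$ words at pairwise distance at least $N_0/2$. Divide their images by $\sqrt{N_0}$.
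\end{proof}

\begin{lemma}\label{lem:bits}
There is $L_\gamma$ such that, if $L\ge L_\gamma$, then with probability at least $0.99$ there is a packing with $\log|\cF|\ge cPL\log k$. If also $4^L\ge d^{\gamma/8}$, then on the same event $\cS\cap[0,1]^d$ contains $e^{cPL\log k}$ images at pairwise distance at least $c\sqrt d$.
\end{lemma}

\begin{proof}
Let $q\in(k/8,k/4]$ be a power of two, and put $b=\lfloor\gamma L/24\rfloor$, $J=\lfloor b/12\rfloor$ and $N=q^2J^2\log_2q$. Then
\[
cPL\log k\le N\le2P(\log_2d)^2\le d^{1-\gamma/2}.
\]
We first describe how to run a network from Lemma~\ref{lem:lookup} inside the decoder. We then choose its parameters in two cases.

\medskip\noindent\emph{Embedding.} Suppose that $\ell\le C$ and $2\ell s+6\le b/2$, so that the network has at most $b$ hidden layers. Choose a scale $R>0$ and a starting layer $l_0\le L-1-b$, and put
\[
t(p)=R\,\big(z_1(p),\dots,z_\ell(p)\big)/z_0(p).
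\]
Carry $z_1,\dots,z_\ell$ to layer $l_0$. From there, run the network on the input $R(z_1,\dots,z_\ell)$, with every bias multiplied by $z_0$. This needs no biases. By homogeneity, in the absence of upsampling every unit would equal $z_0$ times its original value at $t$. Carry the output forward through ReLU units, and call the resulting function on grid $L-1$ by the name $o$.

We also carry a non-negative \emph{mask} $D$, created in layer $1$. In layer $L-1$ compute
\[
v_\chi=\sigma(o-BD)-\sigma(o-z_0-BD),\qquad\text{and put}\qquad x_\chi=U_{L-1}v_\chi\in\cS .
\]
All of this fits in $k$ channels. We always have $0\le v_\chi\le z_0\le1$. For $B$ large enough, $v_\chi$ vanishes outside the set $\Omega$ of nodes of grid $L-1$ where $D=0$.

Call $p\in\Omega$ \emph{good with label $\lambda$} if every corner of the smallest face of grid $l_0$ containing $p$ satisfies $z_0\ge\nu$ and $t\in\lambda+[0,1-\nu]^\ell$. The conditions $z_0>0$ and $t\in\lambda+[0,1-\nu]^\ell$ define a convex cone in $(z_0,\dots,z_\ell)$. On this cone every homogenized unit is linear, by Lemma~\ref{lem:lookup}(ii). By (U1) and induction over the layers, upsampling reproduces all these units exactly on the face. Hence $v_\chi(p)=z_0(p)\chi(\lambda)$ at a good node.

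Suppose we have a set of $M>0$ good nodes such that
\begin{equation}\label{eq:goal}
|\Omega|\le CM,\qquad\text{and each label occurs at most $M/N$ times in the set.}
\end{equation}
Apply Lemma~\ref{lem:lookup} with these counts as masses. By (U3) we obtain $e^{N/24}$ images in $[0,1]^d$ with
\begin{equation}\label{eq:sep}
\|x_\chi\|\le2\sqrt{|\Omega|},\qquad\|x_\chi-x_{\chi'}\|\ge\nu\sqrt M/2\quad(\chi\ne\chi').
\end{equation}
If $\nu\ge c$, rescaling gives the required packing. It remains to arrange \eqref{eq:goal}.

\medskip\noindent\emph{Case 1: $4^L<d^{\gamma/8}$.} Take
\[
l_0=\ell=1,\quad\nu=\tfrac12,\quad R=3N,\quad s=\lceil\log_q(3N)\rceil,\quad\eta=4^{-L},\quad D=\sigma(z_2-\eta z_0)\text{ on grid }1.
\]
Since $s\le5+2\log_2L$, the depth condition holds when $L_\gamma$ is large. For $0\le\lambda<3N$, a given seed node is good with label $\lambda$ with probability
\[
\int_{1/2}^1\frac z{6N}\cdot\eta z\,dz=\frac{7\eta}{144N},
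\]
independently of the other seed nodes. We have $\eta d_1\ge16^{-L}d\ge d^{1-\gamma/4}$, so the expected count $E=7\eta d_1/(144N)$ is at least $cd^{\gamma/4}$. By Chernoff's inequality and a union bound, all $3N$ counts lie in $[E/2,3E/2]$ with probability at least $0.995$. For this set of nodes, $M\ge3NE/2=7\eta d_1/96$, and each count is at most $M/N$.

The mask vanishes at a seed node with probability $\eta/2$. By (U1), it vanishes at any other node only if it vanishes at two specified seed nodes. Thus
\[
\E|\Omega|\le\eta d_1/2+\eta^2d/4\le\eta d_1 .
\]
By Markov's inequality, $|\Omega|\le200\eta d_1$ with probability at least $0.995$. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Case 2: $4^L\ge d^{\gamma/8}$.} Take $D=0$, so that $\Omega$ is all of grid $L-1$. Let $h=2^{-(L-2)}$ be its spacing, and let $\Gamma=2^b$. Then
\[
d^{\gamma^2/768}\le\Gamma\le d^{\gamma/24},\qquad h\Gamma^3\le1 .
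\]
Choose
\[
\ell=\Big\lceil\frac{4608}{\gamma^2}\Big\rceil,\quad\nu=\frac1{3200(\ell+1)},\quad R=\frac\nu{h\Gamma^2},\quad s=\Big\lceil\frac L{\log_2q}\Big\rceil,\quad l_0=L-1-b .
\]
The depth condition holds for large $k$ and $L$. We may also assume that $\Gamma$ is large in terms of $\nu$. In particular $R\ge\nu\Gamma\ge4$.

We first show that most nodes are good. Call $p\in\Omega$ \emph{safe} if $z_0(p)\ge2\nu$ and every coordinate of $t(p)$ is at distance at least $2\nu$ from the integers. Grid $l_0$ has spacing $h\Gamma$, and each $z_i$ is $1$-Lipschitz along each axis. So between a safe node $p$ and a corner of its face in grid $l_0$, each $z_i$ changes by at most $2h\Gamma\le\nu$. Each coordinate of $t$ then changes by at most
\[
2Rh\Gamma/\nu^2=2/(\nu\Gamma)\le\nu .
\]
Moreover, the coordinates of $t(p)$ are at most $R/(2\nu)<2^L\le q^s$. Every safe node is therefore good, with label $\lfloor t(p)\rfloor$.

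One of the interpolation weights of $p$ on the seed grid is at least $1/4$. Conditioning on the other seed entries gives $\Pr(z_0(p)<2\nu)\le8\nu$. In the same way, each coordinate of $t(p)$ is conditionally uniform on an interval of length at least $R/4\ge1$. It is therefore within $2\nu$ of an integer with probability at most $8\nu$. By Markov's inequality, with probability at least $1-16(\ell+1)\nu=0.995$ the number $M$ of safe nodes satisfies
\[
M\ge|\Omega|/2\ge d/8 .
\]

We next show that distant nodes have different labels. Let $p,p'\in\Omega$ satisfy $\|p-p'\|_\infty\ge h\Gamma^3$, and let $\pi,\pi'$ be their vectors of interpolation weights on the seed grid. Then
\[
\|\pi-\pi'\|_1\ge\min(1,\|p-p'\|_\infty)\ge h\Gamma^3 .
\]
To see the first inequality, take the marginals of $\pi,\pi'$ along either axis. Either their supports are disjoint, or both lie in three consecutive integers. In the latter case the difference of their means is at most their $\ell_1$ distance.

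Condition on the channel $z_0$ and put $w=\pi/z_0(p)-\pi'/z_0(p')$. Both terms have $\ell_1$ norm at least one, and normalizing them gives $\pi$ and $\pi'$. Hence $\|\pi-\pi'\|_1\le2\|w\|_1$. As $w$ has at most eight nonzero entries, $\|w\|_\infty\ge h\Gamma^3/16$.

Coordinate $i$ of $t(p)-t(p')$ is $R$ times the inner product of $w$ with seed channel $i$. It lies in $[-1,1]$ with conditional probability at most
\[
\frac2{R\|w\|_\infty}\le\frac{32}{\nu\Gamma}\le\Gamma^{-1/2}.
\]
The channels are independent, so all $\ell$ coordinates lie in $[-1,1]$ with probability at most $\Gamma^{-\ell/2}\le d^{-3}$. By a union bound, with probability at least $1-1/d$, any two safe nodes with the same label are at distance less than $h\Gamma^3$. Each label then occurs at most
\[
(2\Gamma^3+1)^2\le9d^{\gamma/4}\le M/N
\]
times. This proves \eqref{eq:goal}. Since $M\ge d/8$, the last claim of the lemma follows from \eqref{eq:sep}.
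\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first check that, with probability at least $0.99$, there is a packing with
\[
\log|\cF|\ge cP(L\log k+\log d).
\]
If $4^L\ge d^{\gamma/8}$, then $L\ge c\log d\ge L_\gamma$, and Lemma~\ref{lem:bits} suffices. If $4^L<d^{\gamma/8}$ and $L\ge L_\gamma$, take the larger of the packings from Lemmas~\ref{lem:bumps} and \ref{lem:bits}. In the remaining case $L\log k\le L_\gamma\log d$, and Lemma~\ref{lem:bumps} suffices.

(a) Put $\theta=\delta/(2K)$ and let $x\ne x'$ belong to $x^\circ+\theta\cF$. The vector $e=f(x')-f(x)$ has norm at most $2K\theta=\delta$. The hypothesis with zero noise gives $\Delta(f(x'))=x'$. Applying it to $x$ and $e$ gives
\[
c\theta\le\|x'-x\|\le K\|f(x')-f(x)\| .
\]
The points $f(x)$ are thus $c\theta/K$-separated, and they lie in the ball of radius $K\theta$ around $f(x^\circ)$. Comparing volumes in $\R^n$ gives $|\cF|\le(1+2K^2/c)^n$. Taking logarithms proves (a).

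(b) Lemma~\ref{lem:bits} gives $e^{cPL\log k}$ images in $\cS\cap[0,1]^d$ at pairwise distance at least $c\sqrt d$. For two of them, the same choice of $e$ gives
\[
\|x-x'\|\le K\|f(x)-f(x')\|+2c_\gamma\sqrt d .
\]
If $c_\gamma\le c/4$, their measurements are $c\sqrt d/(2K)$-separated and lie in a ball of radius $K\sqrt d$. Comparing volumes again proves (b).
\end{proof}

\end{document}
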